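\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}
\usepackage[parfill]{parskip}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{assum}[thm]{Assumption}
\newcommand{\R}{\mathbb R}
\renewcommand{\L}{\mathcal L}
\newcommand{\B}{\mathcal B}
\newcommand{\E}{\mathbb E}
\newcommand{\bigO}{\mathcal O}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\orth}[1]{\operatorname{Orth}(#1)}

\title{Annealing Meets Muon: Adaptive Stepsizes Double\\ the Convergence Exponent of Orthogonal Updates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Muon moves a weight matrix along its orthogonalized momentum. Adaptive scalar stepsizes, such as those of AdaGO, keep this direction intact, but their guarantees have so far matched those of tuned schedules. We show that scalar feedback can improve the known convergence exponents. Our algorithm, FlipGO, tosses a coin biased by the alignment between the gradient and the update direction. It then updates either the weights or the momentum by an exponentially distributed amount. For convex losses in $d$ parameters with exact gradients, the last iterate has error $\widetilde\bigO(d/T)$ in the Lipschitz case and $\widetilde\bigO(d^2/T^2)$ in the smooth case, without knowledge of the regularity of the loss. The previous rates for Muon and its convergent repairs were $T^{-1/2}$ and $T^{-1}$. Gradient noise of variance $\sigma^2$ adds $\widetilde\bigO(\sigma\sqrt{d/T})$ at batch size one. For nonconvex Lipschitz losses, the cost of finding an approximate Goldstein stationary point scales as $d\epsilon^{-2}$ in place of $\epsilon^{-3}$. The proofs show that each iteration cools a Gibbs density, with no discretization error. The Lipschitz rate survives rounding, so $\widetilde\bigO(d/\epsilon)$ subgradient queries and $\bigO(d\ln(d/\epsilon))$ bits of memory suffice for convex optimization. In particular, the subgradient method is not query-optimal among methods with near-linear memory.
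\end{abstract}

\section{Introduction}
Most parameters of a neural network sit in matrices, and the Muon optimizer \cite{jordan,liu} is built around this fact. It averages past gradients and steps along the orthogonal factor of the average. Orthogonalization discards all magnitudes, so the length of a step has to come from somewhere else. Zhang, Liu and Schaeffer \cite{adago} asked how it should be chosen, and argued that stepsizes informed by the gradients ought to make orthogonal updates more efficient. How much can be gained this way?

For $M\in\R^{m\times n}$ with reduced singular value decomposition $U\Sigma V^T$, let $\orth M:=UV^T$, and let $\orth0:=0$. We write $\norm\cdot_2$ for the spectral norm, $\norm\cdot_*$ for the nuclear norm, $d:=mn$ and $r:=\min\{m,n\}$. Then
\[
\norm{\orth M}_2\le1,\qquad \ip M{\orth M}=\norm M_*,
\]
so $\orth M$ is a subgradient of the nuclear norm at $M$. Algorithm~\ref{alg:muon} displays Muon with weight decay and makes its scalar controls explicit. The usual method has $\mu_t\equiv\mu$ and $w_t\equiv(1-\mu)/\mu$.

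\begin{algorithm}[h]
\caption{Muon with scalar controls}\label{alg:muon}
\begin{algorithmic}[1]
\Require $\Theta_0,M_0\in\R^{m\times n}$, weight decay $\lambda\ge0$, momentum factors $\mu_t\in(0,1)$
\For{$t=1,\dots,T$}
\State Compute a stochastic gradient $G_t$ at $\Theta_{t-1}$
\State Choose a stepsize $\alpha_t\ge0$ and a gradient weight $w_t\ge0$
\State $M_t\gets\mu_t(M_{t-1}+w_tG_t)$, \quad $O_t\gets\orth{M_t}$
\State $\Theta_t\gets(1-\lambda\alpha_t)\Theta_{t-1}-\alpha_tO_t$
\EndFor
\end{algorithmic}
\end{algorithm}

AdaGO \cite{adago} chooses $\alpha_t$ from accumulated gradient norms. Its proofs obtain descent from a floor on the stepsize, and its rates have the same order as those of a small constant stepsize. On convex losses, Muon has rate $T^{-1}$ under smoothness and $T^{-1/3}$ when the gradients are also noisy \cite{kovalev}. Without smoothness it can fail to converge \cite{parshakova}. The obstruction is an oscillation across narrow valleys, which hides the useful part of the momentum; Appendix~\ref{app:example} gives an example. In this work we choose $\alpha_t$ and $w_t$ so that such oscillations cannot build up.

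\subsection{Related work}
With weight decay, Muon is a stochastic conditional gradient method on a spectral-norm ball \cite{pethick}. For smooth star-convex losses, Kovalev \cite{kovalev} proves complexities $\widetilde\bigO(\epsilon^{-1})$ with exact gradients and $\widetilde\bigO(\epsilon^{-3})$ with noisy ones. Scalar adaptivity is studied further in \cite{gratton,demidovich}. For convex Lipschitz losses, counterexamples with fixed momentum appear in \cite{parshakova,lai}. The same papers recover the classical rate with modified methods; error feedback, for example, gives $\widetilde\bigO(T^{-1/2})$ \cite{parshakova}. Smoothing the orthogonalization yields nonsmooth nonconvex guarantees \cite{jiang,litsuchiya}. Acceleration is known for Euclidean and matrix-preconditioned updates \cite{nesterov,kovalev2}. We know of no earlier $T^{-1}$ Lipschitz rate or $T^{-2}$ smooth rate for a method of the form of Algorithm~\ref{alg:muon} on general matrices.

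Our mechanism comes from Monte Carlo methods. Event-chain, bouncy particle and zig-zag samplers \cite{michel,peters,bierkens} preserve a Gibbs measure exactly by switching between flows at rates given by directional derivatives, and our coin is a rule of this kind. Their mixing on log-concave targets is analyzed in \cite{luwang}, and their use for annealing in \cite{monmarche}. Annealing for convex optimization is due to \cite{kalai}, where a $d\times d$ covariance matrix is maintained. Our energy function is a Lyapunov function of the type used for Lion \cite{lion}. Exponential stepsizes appear in \cite{zhangcut}, and masking updates at random or by their alignment with the gradient appears in \cite{cautious,joo}. What we add is a pointwise cooling inequality for the two moves of Muon. It gives convergence rates without any mixing estimate.

Woodworth and Srebro \cite{woodworth} asked how memory trades off against queries in convex optimization. The subgradient method uses near-linear memory and $\bigO(\epsilon^{-2})$ queries. The optimal query count requires superlinear memory \cite{marsden}. At near-linear memory, the only previous improvement on $\epsilon^{-2}$ that we know requires $\epsilon\le d^{-\Omega(d)}$ \cite{bzj}. For the harder feasibility problem with an adversarial separation oracle, the exponent $2$ cannot be improved at near-linear memory and polynomially small $\epsilon$ \cite{blanchard}.

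\subsection{Contributions and organization}
We propose FlipGO, an instance of Algorithm~\ref{alg:muon} with one extra scalar of state. On convex losses with $\nu$-H\"older gradients, $0\le\nu\le1$, it has last-iterate error $\widetilde\bigO((d/T)^{1+\nu})$ and needs neither $\nu$ nor the H\"older constant. We also treat noise of bounded variance, nonconvex Lipschitz losses, and finite precision with inexact orthogonalization. The bounds depend polynomially on $d$, and we compare them with dimension-free bounds below. The paper is theoretical and reports no experiments.

Section~\ref{sec:algo} describes the algorithm. Section~\ref{sec:analysis} states the results, whose proofs are in Appendices~\ref{app:lemmas}--\ref{app:bits}. Section~\ref{sec:conclude} lists open questions.

\section{FlipGO: A New Algorithm}\label{sec:algo}
FlipGO is given in Algorithm~\ref{alg:flip}. All its random draws are made afresh.

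\begin{algorithm}[h]
\caption{FlipGO}\label{alg:flip}
\begin{algorithmic}[1]
\Require Radius $R>0$ and $v_0>0$. Set $\lambda=1/R$, $\gamma_t=8/(t+32d)$, $\mu_t=1-\gamma_t/2$
\State Draw the entries of $\Theta_0$ uniformly from $[-R/d,R/d]$ and those of $M_0$ from $[-v_0/d,v_0/d]$
\For{$t=1,\dots,T$}
\State Compute $G_t$ at $\Theta_{t-1}$
\State $v_t\gets v_{t-1}\gamma_t/\gamma_{t-1}$, then double $v_t$ while $v_t<\norm{G_t}_*$\label{line:scale}
\State $p_t\gets\dfrac12+\dfrac{\ip{G_t}{\orth{M_{t-1}}+\lambda\Theta_{t-1}}}{8v_t}$
\State Draw $\tau_t$ from the exponential distribution with mean $\gamma_t$
\State With probability $p_t$ set $(\alpha_t,w_t)\gets(R(1-e^{-\tau_t}),\,0)$; otherwise set $(\alpha_t,w_t)\gets(0,\,\tau_t)$
\State $M_t\gets\mu_t(M_{t-1}+w_tG_t)$, \quad $O_t\gets\orth{M_t}$
\State $\Theta_t\gets(1-\lambda\alpha_t)\Theta_{t-1}-\alpha_tO_t$
\EndFor
\State \Return $\Theta_T$
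\end{algorithmic}
\end{algorithm}

Each $\Theta_t$ is a convex combination of $\Theta_{t-1}$ and $-RO_t$. The iterates therefore stay in $\B:=\{\Theta:\norm\Theta_2\le R\}$, and $p_t\in[\frac14,\frac34]$. When the current direction points downhill, the algorithm prefers to move the weights. When it points uphill, the algorithm prefers to correct the momentum. The scalar $v_t$ tracks the size of the gradients, as the accumulator of AdaGO does, but here it sets the bias of the coin.

To see why the coin has this form, consider an energy $V$ equal to the optimality gap plus $R\norm M_*$. Ignore weight decay for the moment. Moving the weights along $-RO$ lowers $V$ at rate $R\ip GO$, and moving the momentum along $G$ raises it at the same rate. Suppose the state has density proportional to $e^{-\beta V}$, where $\beta=1/(4R\gamma_tv_t)$. Trace either move backward from a given point for time $\gamma_ts$, and let $\psi(s)$ be the change in $\beta V$. At the point so reached, the coin selects this move with probability $(1+\psi'(s))/2$. The density that the move delivers, relative to the old density, is thus
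\begin{equation}\label{eq:idea}
\int_0^\infty e^{-s}\,\frac{1+\psi'(s)}2\,e^{-\psi(s)}\,ds=\frac12 .
\end{equation}
Together the two moves reproduce the Gibbs density exactly, however many kinks of the loss or the nuclear norm a step crosses. Weight decay and momentum decay then lower the temperature $1/\beta$. The final error is about $d$ times the final temperature.

\section{Convergence Analysis}\label{sec:analysis}
The first two theorems use the following assumptions. The first covers nonsmooth losses, smooth losses, and the cases in between.

\begin{assum}\label{as:loss}
The loss $\L:\R^{m\times n}\to\R$ is convex, $g(\Theta)\in\partial\L(\Theta)$ is a Borel selection, and $\Theta_*$ minimizes $\L$ over $\B$. For some $L>0$, one of the following holds:
\begin{enumerate}
\item[(a)] $\nu=0$ and $\norm{g(\Theta)}_*\le L$ on $\B$;
\item[(b)] $0<\nu\le1$, $g(\Theta_*)=0$, and $\norm{g(\Theta)-g(\Theta')}_*\le L\norm{\Theta-\Theta'}_2^\nu$ for all $\Theta,\Theta'$.
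\end{enumerate}
\end{assum}

\begin{assum}\label{as:noise}
$G_t=G(\Theta_{t-1},z_t)$ for a measurable map $G$ and fresh i.i.d.\ samples $z_t$. For every $\Theta\in\B$,
\[
\E\,G(\Theta,z)=g(\Theta),\qquad \E\norm{G(\Theta,z)-g(\Theta)}_*^2\le\sigma^2 .
\]
\end{assum}

For $\nu=1$, the H\"older condition is the smoothness assumption of \cite{adago}. A Frobenius variance bound $\kappa^2$, as used there, gives $\sigma=\kappa\sqrt r$. For a horizon $T\ge1$ and a failure probability $\delta\in(0,1)$, put
\[
\Gamma:=2LR^\nu+\sigma,\qquad \ell:=\ln\frac{8dT\Gamma}{\delta v_0},\qquad \Lambda:=60d\ell+2\ell^2 .
\]
Thus $\Lambda=\widetilde\bigO(d)$, and a very small $v_0$ costs only a logarithm. The main result is proved in Appendix~\ref{app:det}.

\begin{thm}\label{thm:det}
Suppose Assumption~\ref{as:loss} holds, the gradients are exact $(\sigma=0)$, and $v_0\le LR^\nu$. With probability at least $1-\delta$, Algorithm~\ref{alg:flip} satisfies
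\[
\L(\Theta_T)-\L(\Theta_*)\le L\left(\frac{128R\Lambda}{T}\right)^{1+\nu}.
\]
\end{thm}

The algorithm uses none of $L,\nu,T,\delta$. The exponent $1+\nu$ equals the accelerated exponent at $\nu=1$. For every $\nu<1$ it exceeds $(1+3\nu)/2$, which is the best exponent available without a dimension factor \cite{ny,nesterov}. Some dependence on the dimension is therefore unavoidable.

For $\nu=0$, the projected subgradient method has error $\bigO(LR\sqrt{r/T})$. Theorem~\ref{thm:det} improves on this once $T$ exceeds $d^2/r$, up to constants and logarithms. For $\nu=1$, Nesterov's Euclidean method has the better dimension factor $r$. What is new in that case is that orthogonalized momentum reaches the exponent $2$.

Next we allow noise, with one sample per iteration. The scale $v_t$ is now prescribed. The proof is in Appendix~\ref{app:stoch}.

\begin{thm}\label{thm:stoch}
Suppose Assumptions~\ref{as:loss}--\ref{as:noise} hold and $v_0\le LR^\nu$. Replace Line~\ref{line:scale} of Algorithm~\ref{alg:flip} by
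\[
v_t\gets\max\left\{8L(16R\gamma_t\Lambda)^\nu,\ \sigma\sqrt{6T/\Lambda}\right\},\qquad G_t\gets G_t\min\{1,v_t/\norm{G_t}_*\}.
\]
Then, with probability at least $1-\delta$,
\[
\L(\Theta_T)-\L(\Theta_*)\le 2L\left(\frac{128R\Lambda}{T}\right)^{1+\nu}+80\,\sigma R\sqrt{\frac\Lambda T}.
\]
\end{thm}

The order $T^{-1/2}$ of the noise term is optimal \cite{ny}, and it improves the order $T^{-1/3}$ in \cite{kovalev}. Even for nonsmooth losses, this term is proportional to the noise level and not to the size of the gradients.

We now drop convexity and weight decay. For Lipschitz $\L$, let $\norm{\partial_\varrho\L(\Theta)}_*$ be the least nuclear norm of a convex combination of Clarke subgradients at points within spectral distance $\varrho$ of $\Theta$. This is Goldstein's measure of stationarity. The next result is proved in Appendix~\ref{app:nonconvex}.

\begin{thm}\label{thm:nonconvex}
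Let $\L$ be $L$-Lipschitz in the spectral norm, with $\Delta:=\L(0)-\inf\L<\infty$. Let $G_t=g(\Theta_{t-1})$, where $g$ is a Borel selection of Clarke subgradients that equals $\nabla\L$ wherever $\L$ is differentiable. Run Algorithm~\ref{alg:flip} with $\lambda=0$, $v_t\equiv L$ and $\gamma_t\equiv1/k$ for an integer $k\ge1$, and with $R\tau_t$ in place of $R(1-e^{-\tau_t})$. Then
\[
\frac1T\sum_{t=1}^T\E\norm{\partial_{2R}\L(\Theta_t)}_*\le\bigO\left(\frac{k(\Delta+LR)}{RT}+\frac{Ld}k+\frac{Ld\ln(2dT)}T\right).
\]
For $\epsilon\le L$ and $k=\lceil dL/\epsilon\rceil$, the right side is $\bigO(\epsilon)$ after $T=\widetilde\bigO\big(dL(\Delta+LR)/(R\epsilon^2)\big)$ iterations.
\end{thm}

The standard dimension-free bound scales as $\epsilon^{-3}$ \cite{zhanglin}. In the Euclidean case, the order $d\epsilon^{-2}$ was obtained in \cite{davis} with a cutting-plane subroutine. Here a momentum buffer suffices.

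Finally, the $1/T$ rate needs neither exact orthogonalization nor the storage of real numbers. Intersect $\B$ with a grid of cubes of side $R/(dT^3)$, and divide the momentum space into cubes of side $L/(dT^3)$. Fix a representative point in each resulting cell. \emph{Rounded FlipGO} stores only $t$ and the cells containing $\Theta$ and $M$. One iteration proceeds as follows.
\begin{enumerate}
\item Evaluate $G=g(\widehat\Theta)$ and $O=O(\widehat M)$ at the two representatives. Here $O(\cdot)$ is any fixed map with $\norm{O(M)}_2\le1$ and $\ip M{O(M)}\ge\norm M_*-L/T^3$.
\item Draw $\Theta$ and $M$ uniformly from their cells.
\item Perform an iteration of Algorithm~\ref{alg:flip} with $v_t\equiv L$, using this $G$ and using this $O$ in both the coin and the weight update. Store the new cells, and abort if $\norm M_*>4TL/\delta$.
\end{enumerate}

\begin{thm}\label{thm:bits}
Let $\L$ be convex and $L$-Lipschitz in the spectral norm, let $g$ be a fixed subgradient selection, and let $T\ge4d$. Rounded FlipGO makes $T$ subgradient queries and stores $\bigO(d\ln(T/\delta))$ bits between queries. With probability at least $1-\delta$, its last representative satisfies
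\[
\L(\widehat\Theta_T)-\min_\B\L\le\bigO\left(\frac{LRd\ln(T/\delta)}T\right).
\]
\end{thm}

The proof is in Appendix~\ref{app:bits}. For $m=1$ both norms are Euclidean, and the theorem concerns general Lipschitz convex optimization on a ball. With $L=R=1$ and $\epsilon\le1/d$, it gives $\bigO(d\epsilon^{-1}\ln(1/\epsilon))$ queries and $\bigO(d\ln(1/\epsilon))$ bits. This is the order of memory needed just to write down an answer \cite{woodworth}. For $\epsilon\le d^{-1-c}$ with any fixed $c>0$, the query count is polynomially smaller than that of the subgradient method. Hence the lower bound for feasibility in \cite{blanchard} does not extend to convex optimization.

\section{Conclusions and Future Work}\label{sec:conclude}
Choosing two scalars from the current gradient lets orthogonalized momentum converge at rate $T^{-1}$ on Lipschitz convex losses and $T^{-2}$ on smooth ones. The choice makes a Gibbs density exactly invariant, so that discretization errors do not accumulate.

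The main limitation is the factor $d=mn$, which makes the bounds informative only for $T\gg d$. We do not know whether it can be lowered to $r$. We have also not shown that predetermined schedules cannot attain these exponents. Other natural questions are whether adapting $\alpha_t$ alone is enough, whether $v_t$ can adapt to an unknown noise level, and how the coin behaves in network training.

\appendix
\section{Motivating Example: A Narrow Valley}\label{app:example}
This appendix is informal, and no proof depends on it. Following \cite{karimireddy,parshakova}, consider on $2\times2$ matrices
\[
\L(\Theta)=\epsilon\,|\Theta_{11}+\Theta_{22}|+|\Theta_{11}-\Theta_{22}|,
\]
with diagonal momentum and no weight decay. Put $a=M_{11}+M_{22}$ and $b=M_{11}-M_{22}$. If $|b|>|a|$, then $\orth M=\pm\operatorname{diag}(1,-1)$. The update then crosses the valley without advancing along it.

A gradient contributes $\pm2\epsilon$ to $a$ and $\pm2$ to $b$. Progress requires the contributions to $b$ to cancel to relative precision $\epsilon$. Independent signs would need about $\epsilon^{-2}$ gradients, whereas actively balanced signs need about $\epsilon^{-1}$. The coin of FlipGO does this balancing. It favors adding a gradient to the momentum when doing so reduces $|b|$, and favors moving the weights when doing so reduces $|\Theta_{11}-\Theta_{22}|$.

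\section{Useful Lemmas}\label{app:lemmas}
In this appendix Assumptions~\ref{as:loss}--\ref{as:noise} hold and $v_0\le LR^\nu$. The state is $X_t:=(\Theta_t,M_t)\in\B\times\R^{m\times n}$. Define
\[
F(\Theta):=\L(\Theta)-\L(\Theta_*),\qquad K(M):=R\norm M_*+\ip M{\Theta_*},\qquad V(\Theta,M):=F(\Theta)+K(M).
\]
Both $F$ and $K$ are nonnegative on the state space. The function $K$ is convex, positively homogeneous and $2R$-Lipschitz in the nuclear norm, and $R\orth M+\Theta_*\in\partial K(M)$.

We use the following chain rule. If $f$ is convex and $u$ is a $C^1$ curve, then $f\circ u$ is locally Lipschitz, and at each of its points of differentiability
\begin{equation}\label{eq:chain}
(f\circ u)'(s)=\ip H{u'(s)}\qquad\text{for every }H\in\partial f(u(s)).
\end{equation}
Indeed, $f(u(\cdot))-\ip H{u(\cdot)}$ has a minimum at $s$.

We say that $X$ \emph{has density at most $\rho$ on the event $A$} if $\mathbb P(A,\,X\in E)\le\int_E\rho$ for all Borel sets $E$. The initial state has density at most $N:=(d^2/(4Rv_0))^d$, and it satisfies $\norm{\Theta_0}_2\le R$ and $\norm{M_0}_*\le v_0$.

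\begin{lem}\label{lem:self}
For $\Theta\in\B$ and $h>0$, we have $\norm{g(\Theta)}_*\le F(\Theta)/h+Lh^\nu$ and $\norm{g(\Theta)}_*\le2LR^\nu$.
\end{lem}
\begin{proof}
Case (a) is immediate. In case (b), $\Theta_*$ is a global minimizer. Integrating the H\"older condition gives
\[
\L(\Theta_*)\le\L\big(\Theta-h\orth{g(\Theta)}\big)\le\L(\Theta)-h\norm{g(\Theta)}_*+Lh^{1+\nu}.
\]
Also $\norm{g(\Theta)}_*=\norm{g(\Theta)-g(\Theta_*)}_*\le L(2R)^\nu$.
\end{proof}

A \emph{$(\gamma,v)$-step} from $(\Theta,M)$ is defined as follows. Draw a stochastic gradient $G$ at $\Theta$ and clip it to $\widehat G:=G\min\{1,v/\norm G_*\}$. Draw $s$ from the exponential distribution with mean one, and put $O=\orth M$. With probability
\[
\frac12\left(1+\frac{\langle\widehat G,\Theta+RO\rangle}{4Rv}\right)\in\left[\frac14,\frac34\right]
\]
move to $(e^{-\gamma s}(\Theta+RO)-RO,\ M)$, and otherwise move to $(\Theta,\ M+\gamma s\widehat G)$. Finally multiply the momentum by $\mu=1-\gamma/2$. In Theorems~\ref{thm:det} and~\ref{thm:stoch}, iteration $t$ is a $(\gamma_t,v_t)$-step.

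\begin{lem}[Cooling]\label{lem:cool}
Let $0<\gamma\le1/(4d)$, $v>0$ and $\beta=1/(4R\gamma v)$. Let $D\subseteq\B$ be a Borel set on which $\norm g_*\le v$ if $\sigma=0$, and $\norm g_*\le v/2$ if $\sigma>0$. Let $X'=(\Theta',M')$ result from a $(\gamma,v)$-step from $X$, and let $A$ be an event determined before the step. Suppose that on $A$ the weights of $X$ lie in $D$ and $X$ has density at most $Ce^{-\beta V}$. Then on $A\cap\{\Theta'\in D\}$, the state $X'$ has density at most
\[
C\exp\left(3d\gamma+\frac{3\sigma^2}{v^2}\right)e^{-(1+\gamma/3)\beta V}.
\]
\end{lem}
\begin{proof}
Write $\zeta:=\sigma^2/v^2$. At every point of $D$,
\begin{equation}\label{eq:clip}
\|\E\widehat G-g\|_*\le\zeta v/2,\qquad \E\|\widehat G-g\|_*^2\le4\zeta v^2 .
\end{equation}
For $\sigma=0$ this holds because $\widehat G=g$. For $\sigma>0$, let $x=\norm{G-g}_*$. Then $\|\widehat G-G\|_*\le(x-v/2)_+\le\min\{x,x^2/(2v)\}$, which gives both bounds.

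Fix $(\Theta,M)$ with $\Theta\in D$. We bound the density that each move delivers to this point before the multiplication by $\mu$. Both bounds are expressed as multiples of $Ce^{-\beta V(\Theta,M)}$.

\emph{The weight move.} Let $O=\orth M$. For fixed $s$ and $M$, the move is affine in the weights with determinant $e^{-d\gamma s}$. The preimage of $\Theta$ is
\[
\Theta(s)=e^{\gamma s}(\Theta+RO)-RO .
\]
The set $J=\{s\ge0:\Theta(s)\in\B\}$ is an interval containing $0$. Put
\[
\psi(s):=\beta\big(F(\Theta(s))-F(\Theta)\big),\qquad c(s):=\frac{\ip{g(\Theta(s))}{\Theta(s)+RO}}{4Rv}.
\]
By \eqref{eq:chain}, $\psi'=c$ almost everywhere. For $s>0$ in $J$, the matrix $\Theta(s)-\Theta$ is a positive multiple of $\Theta(s)+RO$. Monotonicity of subgradients therefore gives
\[
c(s)\ge\frac{\ip{g(\Theta)}{\Theta(s)+RO}}{4Rv}\ge-\frac12,\qquad\text{so}\qquad 1-d\gamma+c(s)\ge\frac14 .
\]
If $\Theta(s)\in D$, then by \eqref{eq:clip} the probability of choosing the weight move at $(\Theta(s),M)$ is at most
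\[
\tfrac12\big(1+c(s)+\zeta/4\big)\le\tfrac12(1+4d\gamma+\zeta)\big(1-d\gamma+c(s)\big).
\]
Preimages outside $D$ carry no mass, and the right side is positive on all of $J$. The multiple delivered by the weight move is thus at most
\begin{equation}\label{eq:weight}
\frac{1+4d\gamma+\zeta}2\int_Je^{-(1-d\gamma)s-\psi(s)}\big(1-d\gamma+\psi'(s)\big)\,ds\le\frac{1+4d\gamma+\zeta}2,
\end{equation}
because the integrand is the derivative of $-e^{-(1-d\gamma)s-\psi(s)}$.

\emph{The momentum move.} For a fixed sample and fixed $s$ and $\Theta$, this move translates the momentum. For $\norm H_*\le v$ define
\[
\psi_H(s):=\beta\big(K(M-\gamma sH)-K(M)\big),\qquad I(H):=\int_0^\infty e^{-s-\psi_H(s)}ds .
\]
Define also the linear functional $b(H):=\ip H{\Theta-\Theta_*}/(4Rv)$. By \eqref{eq:chain}, for almost every $s$,
\[
\psi_H'(s)=b(H)-\frac{\ip H{\Theta+R\orth{M-\gamma sH}}}{4Rv},\qquad|\psi_H'(s)|\le\frac12 .
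\]
Given $\widehat G=H$, the momentum move is therefore chosen at $(\Theta,M-\gamma sH)$ with probability $(1+\psi_H'(s)-b(H))/2$. The multiple it delivers is at most
\[
\frac12\,\E\int_0^\infty e^{-s-\psi_{\widehat G}(s)}\big(1+\psi_{\widehat G}'(s)-b(\widehat G)\big)ds=\frac12\Big(1-\E\big[b(\widehat G)I(\widehat G)\big]\Big).
\]
From $|\psi_H(s)|\le s/2$ and $|\psi_H(s)-\psi_{H'}(s)|\le s\norm{H-H'}_*/(2v)$ we obtain
\[
\tfrac23\le I(H)\le2,\qquad |I(H)-I(H')|\le2\norm{H-H'}_*/v .
\]
Moreover $|b(H)|\le\norm H_*/(2v)$ for all $H$, and convexity gives $b(g)\ge\beta\gamma F(\Theta)\ge0$ for $g=g(\Theta)$. With \eqref{eq:clip}, these facts yield
\begin{align}
\E\big[b(\widehat G)I(\widehat G)\big]&=b(g)\,\E I(\widehat G)+b(\E\widehat G-g)\,I(g)+\E\Big[b(\widehat G-g)\big(I(\widehat G)-I(g)\big)\Big]\nonumber\\
&\ge\tfrac23\beta\gamma F(\Theta)-\tfrac12\zeta-4\zeta .\label{eq:momentum}
\end{align}

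\emph{Combining the moves.} By \eqref{eq:weight} and \eqref{eq:momentum}, the two multiples sum to at most
\[
1+2d\gamma+3\zeta-\tfrac13\beta\gamma F(\Theta)\le\exp\left(2d\gamma+3\zeta-\tfrac13\beta\gamma F(\Theta)\right).
\]
Multiplying the momentum by $\mu$ multiplies the density by $\mu^{-d}\le e^{d\gamma}$. It also replaces $K(M)$ by $K(M)/\mu\ge(1+\gamma/3)K(M)$. This gives the stated bound.
\end{proof}

\begin{lem}\label{lem:box}
Let $Q:=\B\times\{M:\norm M_*\le2T\Gamma/\delta\}$. With probability at least $1-\delta/2$, we have $X_t\in Q$ for all $t\le T$. Moreover,
\[
N\operatorname{vol}(Q)\le e^{2d\ell},\qquad e^\ell\ge\frac{16T}\delta,\qquad\sum_{t=1}^T\gamma_t\le8\ell,\qquad\Big(\frac{\gamma_t}{\gamma_{t+1}}\Big)^2\le1+\frac{\gamma_t}3,\qquad\frac3{2\gamma_1}\le3d\ell .
\]
\end{lem}
\begin{proof}
We have $\max_{t\le T}\norm{M_t}_*\le v_0+\sum_{t\le T}\tau_t\norm{G_t}_*$. By Lemma~\ref{lem:self}, the right side has expectation at most $\Gamma/2+T\Gamma/4\le T\Gamma$. Markov's inequality gives the first claim.

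Each entry of a matrix is bounded by either norm. Hence $N\operatorname{vol}(Q)\le(2d^2T\Gamma/(\delta v_0))^d\le e^{2d\ell}$. The bound on $e^\ell$ follows from $\Gamma\ge2v_0$. The last three bounds follow from $\sum_{t=1}^T\gamma_t\le8\ln(1+T)$, from $(1+1/x)^2\le1+8/(3x)$ for $x\ge2$, and from $3(1+32d)/16\le7d\le3d\ell$.
\end{proof}

\section{Proof of Theorem~\ref{thm:det}}\label{app:det}
\begin{proof}
Define $v_{T+1}$ by executing Line~\ref{line:scale} once more, and write
\[
\beta_t:=\frac1{4R\gamma_tv_t},\qquad h_t:=16R\gamma_t\Lambda .
\]

\emph{Counting the possible scales.} We have $v_t=2^{k_t}v_0\gamma_t/\gamma_0$ for integers $0=k_0\le k_1\le\dots\le k_{T+1}$. If a doubling occurs at time $t$, then $v_t<2\norm{G_t}_*\le2\Gamma$. Since $\gamma_0/\gamma_t\le2T$, this gives $2^{k_t}\le4T\Gamma/v_0\le e^\ell$. Hence $k_{T+1}\le\bar k:=\lfloor3\ell/2\rfloor$. The sequence $(k_t)$ is determined by the first time, if any, at which it reaches or passes each of the levels $1,\dots,\bar k$. So there are at most $(T+2)^{\bar k}$ possible sequences.

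\emph{Propagating the density bound.} Fix one such sequence, which fixes the numbers $v_t$ and $\beta_t$. Let $A_t$ be the event that the algorithm produces its terms $k_1,\dots,k_{t+1}$. This event is determined by $X_0,\dots,X_t$. We claim that on $A_t$, the state $X_t$ has density at most
\begin{equation}\label{eq:induct}
N\,3^{k_{t+1}}\exp\Big(3d\ell+3d\sum_{j=1}^t\gamma_j\Big)e^{-\beta_{t+1}V}.
\end{equation}
On $A_0$, convexity gives $F(\Theta_0)\le2R\norm{G_1}_*\le2Rv_1$, and $K(M_0)\le2Rv_0\le4Rv_1$. Thus $\beta_1V(X_0)\le3/(2\gamma_1)\le3d\ell$. This proves \eqref{eq:induct} for $t=0$.

For the step from $t-1$ to $t$, put
\[
v':=v_{t+1}\gamma_t/\gamma_{t+1},\qquad\beta':=\frac1{4R\gamma_tv'},\qquad D:=\{\Theta\in\B:\norm{g(\Theta)}_*\le v'\}.
\]
Then $v'\ge\max\{v_t,v_{t+1}\}$. Hence $\Theta_{t-1}\in D$ on $A_{t-1}$, $\Theta_t\in D$ on $A_t$, and $e^{-\beta_tV}\le e^{-\beta'V}$.

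If $k_{t+1}=k_t$, then $v'=v_t$, and on $A_{t-1}$ iteration $t$ is a $(\gamma_t,v')$-step. If $k_{t+1}>k_t$, it differs from a $(\gamma_t,v')$-step only in the bias of the coin, since no clipping occurs. All coin probabilities lie in $[\frac14,\frac34]$, so its transition probabilities are at most three times those of that step. In either case we apply Lemma~\ref{lem:cool} with $v'$. By Lemma~\ref{lem:box},
\[
(1+\gamma_t/3)\beta'\ge(\gamma_t/\gamma_{t+1})^2\beta'=\beta_{t+1},
\]
and \eqref{eq:induct} follows.

\emph{Bounding the energy.} Integrate \eqref{eq:induct} over $Q\cap\{\beta_{t+1}V>\Lambda\}$, and sum over $1\le t\le T$ and over all sequences. By Lemma~\ref{lem:box}, the total is at most
\[
T\big(3(T+2)\big)^{\bar k}\,e^{29d\ell-\Lambda}\le Te^{3\ell^2/2+29d\ell-\Lambda}\le Te^{-\ell}\le\delta/2 .
\]
The state leaves $Q$ with probability at most $\delta/2$. So with probability at least $1-\delta$, the scales actually produced satisfy $\beta_tV(X_{t-1})\le\Lambda$ for all $1\le t\le T+1$. In particular,
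\begin{equation}\label{eq:energy}
F(\Theta_{t-1})\le h_tv_t/4\qquad(1\le t\le T+1).
\end{equation}

\emph{Bounding the scale.} On this event, we show by induction that $v_t\le4Lh_t^\nu$. For $t=0$ this holds because $h_0\ge R$ and $v_0\le LR^\nu$. If no doubling occurs at time $t$, then $v_t=v_{t-1}h_t/h_{t-1}\le4Lh_t^\nu$, since $h_t\le h_{t-1}$ and $\nu\le1$. If a doubling occurs, then Lemma~\ref{lem:self} with $h=h_t$ and \eqref{eq:energy} give
\[
v_t<2\norm{G_t}_*\le v_t/2+2Lh_t^\nu,
\]
and again $v_t\le4Lh_t^\nu$.

Taking $t=T+1$ in \eqref{eq:energy}, we conclude that $F(\Theta_T)\le Lh_{T+1}^{1+\nu}\le L(128R\Lambda/T)^{1+\nu}$.
\end{proof}

\section{Proof of Theorem~\ref{thm:stoch}}\label{app:stoch}
\begin{proof}
Define $\beta_t$ and $h_t$ as in Appendix~\ref{app:det}. They are now deterministic. For $t\ge1$ we have $v_t\ge8Lh_t^\nu$ and $v_{t+1}\ge v_t\gamma_{t+1}/\gamma_t$. By Lemma~\ref{lem:box} and the choice of $v_t$,
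\begin{equation}\label{eq:budget}
\beta_{t+1}\le(1+\gamma_t/3)\beta_t,\qquad\sum_{t=1}^T\frac{3\sigma^2}{v_t^2}\le\frac\Lambda2 .
\end{equation}
Let $D_t:=\{\Theta\in\B:\beta_tF(\Theta)\le2\Lambda\}$. On $D_t$ we have $F\le h_tv_t/2$. Lemma~\ref{lem:self} with $h=2h_t$ then gives $\norm g_*\le v_t/4+2Lh_t^\nu\le v_t/2$ on $D_t$.

Since $h_1\ge R$, we have $V(X_0)\le4LR^{1+\nu}+2Rv_0\le6Rv_1$. Hence $\beta_1V(X_0)\le3d\ell\le\Lambda$. Let $A_0$ be the sure event, and define
\[
A_t':=A_{t-1}\cap\{\tau_t\le\gamma_t\Lambda\},\qquad A_t:=A_t'\cap\{\beta_{t+1}V(X_t)\le\Lambda\}.
\]
On $A_{t-1}$ we have $\beta_tF(\Theta_{t-1})\le\Lambda$. Parametrize a weight move by $s\in[0,\tau_t/\gamma_t]$. As long as the path lies in $D_t$, the function $\beta_tF$ changes along it at rate at most $\beta_t\gamma_t\cdot2R\cdot v_t/2=1/4$. Consequently $\Theta_t\in D_t$ on $A_t'$.

Apply Lemma~\ref{lem:cool} inductively with $D=D_t$. By \eqref{eq:budget} and Lemma~\ref{lem:box}, on $A_t'$ the state $X_t$ has density at most
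\[
Ne^{27d\ell+\Lambda/2}e^{-\beta_{t+1}V}.
\]
Since $\mathbb P(\tau_t>\gamma_t\Lambda)=e^{-\Lambda}$, it follows that
\[
\mathbb P\big(A_{t-1}\setminus A_t,\ X_t\in Q\big)\le e^{-\Lambda}+e^{29d\ell-\Lambda/2}\le2e^{-\ell}\le\frac\delta{8T}.
\]
Summing over $t$ and using Lemma~\ref{lem:box} gives $\mathbb P(A_T)\ge1-\delta$. On $A_T$,
\[
F(\Theta_T)\le\frac{h_{T+1}v_{T+1}}4\le2Lh_{T+1}^{1+\nu}+\frac{h_{T+1}}4\,\sigma\sqrt{\frac{6T}\Lambda}.
\]
The theorem follows from $h_{T+1}\le128R\Lambda/T$ and $32\sqrt6<80$.
\end{proof}

\section{Proof of Theorem~\ref{thm:nonconvex}}\label{app:nonconvex}
\begin{proof}
Write $\gamma=1/k$, $\mu=1-\gamma/2$, $\beta=k/(4RL)$ and $N=(d^2/(4RL))^d$. In this proof,
\[
V(\Theta,M):=\L(\Theta)-\inf\L+R\norm M_*,\qquad c(\Theta,M):=\frac{\ip{g(\Theta)}{\orth M}}{4L}.
\]
The weight move has probability $(1+c)/2$, and $|c|\le1/4$.

\emph{Invariance.} For fixed $s$, each move preserves Lebesgue measure. The preimages of $(\Theta,M)$ under the two moves are
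\[
(\Theta+R\gamma s\orth M,\ M)\qquad\text{and}\qquad(\Theta,\ M-\gamma s\,g(\Theta)).
\]
Along the second ray, $\beta V$ has derivative $-c$ for almost every $s$, by \eqref{eq:chain}. By the theorems of Rademacher and Fubini, for almost every $(\Theta,M)$ the loss is differentiable at almost every point of the first ray. There $\beta V$ has derivative $c$. Thus \eqref{eq:idea} applies to both moves, and together they preserve the measure with density $e^{-\beta V}$.

\emph{The momentum is small.} Let $Z_t:=\exp\big(\sum_{j=1}^t\norm{M_j}_*/(8L)\big)$. Multiplying the momentum by $\mu$ turns the density $e^{-\beta V}$ into
\[
\mu^{-d}\exp\big(-\beta V-\beta R(\mu^{-1}-1)\norm M_*\big)\le e^{d/k}\exp\big(-\beta V-\norm M_*/(8L)\big).
\]
Also $V(X_0)\le\Delta+2LR$. By induction, the measure $E\mapsto\E[Z_t\mathbf 1_{\{X_t\in E\}}]$ has density at most $Ne^{\beta(\Delta+2LR)+dt/k}e^{-\beta V}$. Since $V\ge0$, every probability density $q$ satisfies
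\[
\E[Z_Tq(X_T)]\le Ne^{\beta(\Delta+2LR)+dT/k}.
\]
Let $q$ be a product of centered Laplace densities, with scale $2RT$ for the entries of $\Theta$ and $2LT$ for those of $M$. We have $\E\norm{\Theta_T}_2\le2RT$ and $\E\norm{M_T}_*\le2LT$. Hence $\E\ln(1/q(X_T))\le d\ln(16RLT^2)+2d$. Jensen's inequality now gives
\begin{equation}\label{eq:smallM}
\frac1{8L}\sum_{t=1}^T\E\norm{M_t}_*=\E\ln Z_T\le\frac{k(\Delta+2LR)}{4RL}+\frac{dT}k+2d\ln(2edT).
\end{equation}

\emph{From momentum to stationarity.} For $t\ge k$,
\[
M_t-\mu^kM_{t-k}=\sum_{j=t-k+1}^t\mu^{t-j+1}w_jG_j,\qquad\mu^k\ge\tfrac12 .
\]
Over this window, $\sum_j\tau_j$ has mean $1$ and variance $1/k$. Given the past, each $w_j$ has mean at least $1/(4k)$ and second moment at most $2/k^2$. Apply Chebyshev's inequality to $\sum_j\tau_j$ and to the martingale part of $\sum_jw_j$. With probability at least $1-129/k$,
\[
\sum_j\tau_j\le2\qquad\text{and}\qquad\sum_jw_j\ge\frac18 .
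\]
On this event, all gradients in the window are evaluated within distance $2R$ of $\Theta_t$. Their coefficients are nonnegative and sum to at least $1/16$. Off this event we use the bound $\norm{\partial_{2R}\L}_*\le L$. Therefore
\[
\E\norm{\partial_{2R}\L(\Theta_t)}_*\le16\big(\E\norm{M_t}_*+\E\norm{M_{t-k}}_*\big)+129L/k .
\]
Sum over $t$, bound the terms with $t<k$ by $L$, and use \eqref{eq:smallM} and $\norm{M_0}_*\le L$.
\end{proof}

\section{Proof of Theorem~\ref{thm:bits}}\label{app:bits}
\begin{proof}
We use the notation of Appendix~\ref{app:lemmas} with $\nu=\sigma=0$ and $v_t\equiv L$, so that $\ell=\ln(16dT/\delta)$. Let $X_t$ be the real-valued state at the end of iteration $t$, before its cell is stored. Put $h:=1/T\le1/4$. Fix an iteration $t\le T$, and write $\gamma=\gamma_t$ and $\beta=1/(4R\gamma L)\le T/(RL)$.

The weight cells have spectral diameter at most $Rh^3$, and the momentum cells have nuclear diameter at most $Lh^3$. Hence $\beta V$ varies by at most $3h^2\le h$ on a product of cells. Uniform resampling within cells therefore turns a density bound $Ce^{-\beta V}$ into the bound $Ce^he^{-\beta V}$. Cells of zero volume are almost surely never visited.

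After resampling, $G$ is a function of $\Theta$ alone and $O$ is a function of $M$ alone. The changes of variables in Lemma~\ref{lem:cool} thus remain valid. The cell diameters and the assumption on $O(\cdot)$ give, for all $\Theta'$ and $M'$,
\begin{align}
\beta\big(F(\Theta')-F(\Theta)\big)&\ge\beta\ip G{\Theta'-\Theta}-3h^2,\label{eq:apxF}\\
\beta\big(K(M')-K(M)\big)&\ge\beta\ip{RO+\Theta_*}{M'-M}-3h^2 .\label{eq:apxK}
\end{align}

We replace derivatives by difference quotients, using the following fact. Let $J$ be an interval starting at $0$. Let $\phi$ be Lipschitz on $J+[0,h]$, with $\phi(0)=0$ and $0\le\phi'\le2$. Since $e^{-\phi(s)}\le e^{2h}e^{-\phi(u)}$ for $u\in[s,s+h]$,
\begin{equation}\label{eq:quot}
\int_Je^{-\phi(s)}\frac{\phi(s+h)-\phi(s)}h\,ds\le\frac{e^{2h}}h\int_J\int_s^{s+h}e^{-\phi(u)}\phi'(u)\,du\,ds\le e^{2h}.
\end{equation}

\emph{The weight move.} Take $\Theta(s)$, $J$ and $\psi$ as in Lemma~\ref{lem:cool}, and let $\phi(s)=(1-d\gamma)s+\psi(s)$. On $J+[0,h]$ we have $|\psi'|\le e^{\gamma h}/2\le0.55$, so $\frac15\le\phi'\le2$. Let $(1+c(s))/2$ be the probability of the weight move at $(\Theta(s),M)$. Applying \eqref{eq:apxF} to $\Theta(s)$ and $\Theta(s+h)$ gives
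\[
c(s)\,\frac{e^{\gamma h}-1}\gamma\le\psi(s+h)-\psi(s)+3h^2 .
\]
Here $|c(s)|\le\frac12$ and $h\le(e^{\gamma h}-1)/\gamma\le h+h^2$. Hence
\[
1+c(s)\le\frac{\phi(s+h)-\phi(s)}h+d\gamma+4h .
\]
By \eqref{eq:quot} and $\int_Je^{-\phi}\le5$, the multiple delivered by this move is at most $\frac12(e^{2h}+5d\gamma+20h)$.

\emph{The momentum move.} Let $\phi(s)=s+\psi_G(s)$, so that $\frac12\le\phi'\le\frac32$. Let $(1-c(s))/2$ be the probability of the momentum move at $(\Theta,M-\gamma sG)$. By \eqref{eq:apxK},
\[
h\big(b(G)-c(s)\big)\le\psi_G(s+h)-\psi_G(s)+3h^2 .
\]
By \eqref{eq:apxF} with $\Theta'=\Theta_*$, we have $b(G)\ge\beta\gamma F(\Theta)-h$. Hence
\[
1-c(s)\le\frac{\phi(s+h)-\phi(s)}h+4h-\beta\gamma F(\Theta).
\]
By \eqref{eq:quot} and $\frac23\le\int_0^\infty e^{-\phi}\le2$, the multiple delivered by this move is at most $\frac12(e^{2h}+8h-\frac23\beta\gamma F(\Theta))$.

\emph{Conclusion.} Since $e^{2h}\le1+3h$, the two multiples sum to at most $1+3d\gamma+17h-\beta\gamma F(\Theta)/3$. Including resampling and momentum decay, one iteration turns the bound $Ce^{-\beta V}$ into
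\[
Ce^{4d\gamma+18h}e^{-(1+\gamma/3)\beta V}.
\]
As before, $\beta_1V(X_0)\le3d\ell$ and $\beta_{t+1}\le(1+\gamma_t/3)\beta_t$. Thus $X_T$ has density at most $Ne^{35d\ell+18}e^{-\beta_{T+1}V}$. By Lemma~\ref{lem:box} and $18\le7d\ell$,
\[
\mathbb P\big(X_T\in Q,\ \beta_{T+1}V(X_T)>45d\ell\big)\le e^{18-8d\ell}\le e^{-\ell}\le\delta/2 .
\]
Resampling adds at most $TLh^3\le L$ to the momentum norm in total. So $\E\max_{t\le T}\norm{M_t}_*\le2L+TL/4\le2TL$, and the algorithm aborts with probability at most $\delta/2$. If it does not abort, then $X_T\in Q$. With probability at least $1-\delta$, therefore,
\[
F(\widehat\Theta_T)\le\frac{45d\ell}{\beta_{T+1}}+\frac{LR}{T^3}\le\frac{1441\,LRd\ell}T .
\]
At most $(2dT^3+2)^d$ weight cells and $(8dT^4/\delta+2)^d$ momentum cells can occur. Since $d\le T$, we have $\ell=\bigO(\ln(T/\delta))$, and the stored state takes $\bigO(d\ln(T/\delta))$ bits.
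\end{proof}

\end{document}
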